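\documentclass[a4paper]{article}

\usepackage[top=2.25cm, bottom=2.25cm, left=2.0cm, right=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mathop{\mbox{subject to}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{An elementary convergence proof for the augmented Lagrangian method with priority constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimization problems whose linear equality constraints have two levels of priority and may be inconsistent. Yamakawa, Yamanaka, and Yamashita proposed an augmented Lagrangian method for such problems and proved that its accumulation points are hierarchically optimal. We give a short, self-contained proof of their theorem. Slater's condition provides a polytope on which the objective is bounded above and which realizes all feasible shifts near the optimal one. From this fact, direct inequalities give the convergence of the shifts, the existence of the iterates, and their asymptotic optimality. No duality theory, subgradients, or continuity theorems for convex functions are needed. The proof uses weaker hypotheses than the original one, and it shows that the constraint violations and the objective values converge along the whole sequence. An example shows that Slater's condition cannot be omitted.
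\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation} \label{P0} \tag{$\mathrm{P}_0$}
\begin{aligned}
& \mini_{x \in \R^{n}} && f(x) \\
& \subj && A_1 x - b_1 = 0, ~ A_2 x - b_2 = 0,
\end{aligned}
\end{equation}
with a proper convex function $f \colon \R^n \to \R \cup \{+\infty\}$ and data $A_i \in \R^{m_i \times n}$, $b_i \in \R^{m_i}$ for $i=1,2$. The constraints need not be consistent, and the first block has priority over the second. The task is to minimize the violation of the first block, then that of the second, and finally $f$.

Multiplier methods for inconsistent constraints are usually described in terms of a \emph{shift}, a translation of the right-hand side that restores feasibility. Without priorities, the relevant shift is the shortest one. This case was analyzed by Chiche and Gilbert~\cite{CG} for convex quadratic problems, and by Dai and Zhang~\cite{DZ} and Andrews, Carpentier, and Taylor~\cite{ACT} for general convex problems.

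Yamakawa, Yamanaka, and Yamashita~\cite{YYY} account for priorities through a lexicographically shortest shift $s^\ast$. Their method approximates $s^\ast$ by weighted least squares and takes one safeguarded augmented Lagrangian step for each approximation. Their main result~\cite[Theorem~2]{YYY} says that every accumulation point of the iterates solves the problem shifted by $s^\ast$. Andrews, Carpentier, and Sathya~\cite{ACS} also treat two priority levels, but for a different algorithm and with a feasible first block. We know of no proof of the theorem of~\cite{YYY} other than the original one.

The analysis in~\cite{YYY} passes through six lemmas, two propositions, and a preliminary theorem. The shifts are handled by monotonicity and compactness. The existence of the iterates is derived from strong duality, biconjugation, the Moreau envelope, and Fenchel duality. The final argument works along a convergent subsequence and uses the calculus of relative interiors, the continuity of the optimal value function, and the existence of subgradients.

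We replace these three arguments by two consequences of one elementary fact, Lemma~\ref{lem:ball}.
\begin{itemize}
\item First, under Slater's condition the set of feasible shifts coincides near $s^\ast$ with an affine space. The hierarchy then amounts to two orthogonality relations, and expanding a square gives the convergence of the shifts, with a rate.
\item Second, two convex combinations show that the optimal value changes at most linearly as the shift leaves $s^\ast$. Since the penalty is quadratic, this gives both the existence of the iterates and a two-sided estimate from which the main theorem is read off.
\end{itemize}

The individual devices are classical. Bounding a convex function on a polytope and reflecting through its center is the textbook route to local Lipschitz continuity~\cite{RV}, and Lemma~\ref{lem:linear}(a) is an exact penalty inequality; see~\cite{B}. On an affine space, the approximation of $s^\ast$ is the method of weighting for constrained least squares~\cite{VL}. Bounding an augmented Lagrangian below by a quadratic in the residual is standard when a Lagrange multiplier is available. Finally, we keep two steps of~\cite{YYY}: comparing the iterate with feasible points, and distinguishing bounded from unbounded penalty parameters. For fixed constraints, both appear in Birgin, Floudas, and Mart\'inez~\cite{BFM}. Our contribution is the short proof assembled from these devices.

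Section~2 treats the shifts, and Section~3 states the method and proves the main theorem. Section~4 gives an example on the role of Slater's condition.

\subsection*{Notation}
Norms are Euclidean. We write $\dom f$ for the set on which $f$ is finite and $\ri$ for the relative interior. A function is closed if it is lower semicontinuous. Vectors in $\R^{m_1} \times \R^{m_2}$ are split as $s=(s_1,s_2)$, and $A$ and $b$ are obtained by stacking $A_1,A_2$ and $b_1,b_2$. A nearest point to $z$ in a nonempty compact set $\Gamma$ is denoted by $\mathcal{P}_{\Gamma}(z)$.

\section{Shifts for problems with priority constraints}
We first recall the hierarchically optimal shift of~\cite{YYY} and estimate the effect of perturbing it. We then bound the error of its weighted approximation.

\subsection{Shifted problems near the hierarchically optimal shift}
For a shift $s$, consider
\begin{equation} \label{Ps} \tag{$\mathrm{P}_s$}
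\begin{aligned}
& \mini_{x \in \dom f} && f(x) \\
& \subj && b - Ax = s.
\end{aligned}
\end{equation}
This problem is feasible exactly when $s$ lies in the nonempty convex set $\cS \coloneqq b - A(\dom f)$.

\begin{assumption} \label{ass:shift}
There is $s^\ast \in \cS$ such that
\begin{equation} \label{eq:lex}
\|s_1^\ast\| \le \|s_1\| \quad \text{for all } s \in \cS, \qquad
\|s_2^\ast\| \le \|s_2\| \quad \text{for all } s \in \cS \text{ with } s_1 = s_1^\ast .
\end{equation}
\end{assumption}

\noindent
A convex set has at most one point of least norm, so~\eqref{eq:lex} determines first $s_1^\ast$ and then $s_2^\ast$. The vector $s^\ast$ is the \emph{hierarchically optimal shift}, and the minimizers of $(\mathrm{P}_{s^\ast})$ are the \emph{hierarchically optimal solutions}. Let $f^\ast$ be the infimum of $(\mathrm{P}_{s^\ast})$.

\begin{assumption} \label{ass:slater}
~
\begin{itemize}
\item[(i)] The function $f$ is closed, and $f^\ast > -\infty$.
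\item[(ii)] (Slater's condition) Some $\bar x \in \ri(\dom f)$ satisfies $b - A\bar x = s^\ast$.
\end{itemize}
\end{assumption}

\noindent
Let $E$ be the linear span of $\cS - s^\ast$. Slater's condition is used only through the next lemma.

\begin{lemma} \label{lem:ball}
Let Assumptions~\ref{ass:shift} and~\ref{ass:slater} hold. There are constants $\delta > 0$ and $M \ge f^\ast$ such that, for every $d \in E$ with $\|d\| \le \delta$, some $z \in \dom f$ satisfies $b - Az = s^\ast + d$ and $f(z) \le M$.
\end{lemma}
\begin{proof}
Since $\cS - s^\ast = -A(\dom f - \bar x)$, the space $E$ has a basis $Av_1,\dots,Av_p$ with $v_i \in \dom f - \bar x$. Since $\bar x \in \ri(\dom f)$, we may shorten the $v_i$ so that $\bar x \pm v_i \in \dom f$. Let $M$ be the largest value of $f$ at the points $\bar x$ and $\bar x \pm v_i$. By convexity, $f \le M$ on their convex hull. The map $z \mapsto b - Az - s^\ast$ sends this hull onto $\{\sum_i c_i Av_i \colon \sum_i |c_i| \le 1\}$, which is a neighborhood of $0$ in $E$.
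\end{proof}

\begin{lemma} \label{lem:linear}
Let Assumptions~\ref{ass:shift} and~\ref{ass:slater} hold, and put $L \coloneqq (M - f^\ast)/\delta$. For every $s \in \cS$, the following statements are true.
\begin{itemize}
\item[(a)] Every feasible point $x$ of~\eqref{Ps} satisfies $f(x) \ge f^\ast - L\|s - s^\ast\|$.
\item[(b)] If $\|s - s^\ast\| \le \delta$, then the infimum of~\eqref{Ps} is at most $f^\ast + L\|s - s^\ast\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Both claims are clear for $s = s^\ast$. Otherwise put $t \coloneqq \|s - s^\ast\|/\delta > 0$, so that $t(M - f^\ast) = L\|s - s^\ast\|$. Lemma~\ref{lem:ball} gives points $z_\pm$ with $b - Az_\pm = s^\ast \pm (s - s^\ast)/t$ and $f(z_\pm) \le M$.

(a) The point $(x + t z_-)/(1+t)$ is feasible for $(\mathrm{P}_{s^\ast})$. Hence $(1+t) f^\ast \le f(x) + tM$, which is the claim.

(b) Here $t \le 1$. If $y$ is feasible for $(\mathrm{P}_{s^\ast})$, then $(1-t)y + t z_+$ is feasible for~\eqref{Ps} and has value at most $(1-t)f(y) + tM$. Take the infimum over $y$.
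\end{proof}

\subsection{Approximate shifts from the infeasibility control problem}
The \emph{infeasibility control problem} of~\cite{YYY} minimizes $\frac{\sigma_1}{2}\|s_1\|^2 + \frac{\sigma_2}{2}\|s_2\|^2$ subject to $s = b - Ax$ and $x \in \dom f$, where $\sigma_1,\sigma_2>0$. With $\eta \coloneqq \sigma_1/\sigma_2$, it reads
\begin{equation} \label{Reta} \tag{$\mathrm{R}_\eta$}
\mini_{s \in \cS} \quad \eta \|s_1\|^2 + \|s_2\|^2 .
\end{equation}

\begin{assumption} \label{ass:closed}
The set $\cS$ of feasible shifts is closed.
\end{assumption}

\noindent
Problem~\eqref{Reta} then asks for the point of a nonempty closed convex set nearest to the origin in a weighted Euclidean norm. It therefore has a unique solution, denoted by $\bar s(\eta)$.

\begin{theorem} \label{thm:shift}
Let Assumptions~\ref{ass:shift}--\ref{ass:closed} hold. There is a constant $C$ such that $\|\bar s(\eta) - s^\ast\| \le C/\sqrt{\eta}$ for all $\eta \ge 1$.
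\end{theorem}
\begin{proof}
Let $d \in E$. By Lemma~\ref{lem:ball}, $s^\ast + td \in \cS$ for all small $t$ of either sign. By~\eqref{eq:lex}, $t=0$ is a local minimizer of $\|s_1^\ast + td_1\|^2$, and also of $\|s_2^\ast + td_2\|^2$ if $d_1 = 0$. Thus
\begin{equation*}
(s_1^\ast)^\top d_1 = 0 \quad \text{for all } d \in E, \qquad (s_2^\ast)^\top d_2 = 0 \quad \text{for all } d \in E \text{ with } d_1 = 0 .
\end{equation*}
By the second relation, the linear function $(s_2^\ast)^\top d_2$ on $E$ depends only on $d_1$. It therefore equals $\mu^\top d_1$ for a fixed $\mu \in \R^{m_1}$. Put $C \coloneqq 2\|\mu\|$.

Now take $d = \bar s(\eta) - s^\ast \in E$. The objective of~\eqref{Reta} is no larger at $s^\ast + d$ than at $s^\ast$. Expanding the squares gives
\begin{equation*}
\eta\|d_1\|^2 + \|d_2\|^2 \le -2\eta (s_1^\ast)^\top d_1 - 2 (s_2^\ast)^\top d_2 = -2\mu^\top d_1 \le C\|d_1\| .
\end{equation*}
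Hence $\|d_1\| \le C/\eta$, and $\|d\|^2 \le C\|d_1\| \le C^2/\eta$.
\end{proof}

\begin{remark} \label{rem:noslater}
The convergence $\bar s(\eta) \to s^\ast$ as $\eta \to \infty$ holds under Assumptions~\ref{ass:shift} and~\ref{ass:closed} alone~\cite[Theorem~1]{YYY}. The main theorem does not need this, but we include the proof for completeness. It condenses the argument of~\cite{YYY}; see also~\cite[Appendix~I]{ACS} for $s_1^\ast = 0$. By~\eqref{eq:lex} and the optimality of $\bar s(\eta)$,
\begin{equation*}
0 \le \eta \left( \|\bar s_1(\eta)\|^2 - \|s_1^\ast\|^2 \right) \le \|s_2^\ast\|^2 - \|\bar s_2(\eta)\|^2 .
\end{equation*}
So $\bar s(\eta)$ stays bounded as $\eta \to \infty$, and each accumulation point $s$ lies in $\cS$ and satisfies $\|s_i\| \le \|s_i^\ast\|$ for $i=1,2$. Uniqueness of the least-norm points in~\eqref{eq:lex} gives $s_1 = s_1^\ast$ and then $s_2 = s_2^\ast$.
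\end{remark}

\section{Global convergence of the augmented Lagrangian method}
Algorithm~\ref{alg} is the method of~\cite{YYY} in stacked notation, run without a stopping test. At iteration $k$ it uses a shift $\bar s^{(k)}$, a multiplier estimate $\widehat\lambda^{(k)}$, a penalty parameter $\rho^{(k)}$, and the augmented Lagrangian
\begin{equation*}
\cF_k(x) \coloneqq f(x) + (\widehat\lambda^{(k)})^\top (Ax - b + \bar s^{(k)}) + \frac{\rho^{(k)}}{2} \|Ax - b + \bar s^{(k)}\|^2 .
\end{equation*}

\begin{algorithm}[htb]
\caption{(Yamakawa, Yamanaka, and Yamashita)} \label{alg}
\begin{algorithmic}[1]
\Require $\tau \in (0,1)$, $\gamma > 1$, $\rho^{(0)} > 0$, $u^{(0)} > 0$, a vector $\widehat\lambda^{(0)}$, nonempty compact sets $\Gamma_i \subset \R^{m_i}$ $(i=1,2)$, and positive sequences $\eta^{(k)} \to \infty$ and $\varepsilon^{(k)} \to 0$.
\For{$k = 0,1,2,\dots$}
\State Put $\bar s^{(k)} \coloneqq \bar s(\eta^{(k)})$. \Comment{Step 1}
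\State Find $x^{(k+1)} \in \dom f$ with $\cF_k(x^{(k+1)}) \le \inf \cF_k + \varepsilon^{(k)}$. \Comment{Step 2}
\State Put \Comment{Step 3}
\begin{align*}
r^{(k+1)} &\coloneqq Ax^{(k+1)} - b + \bar s^{(k)}, &
\widehat\lambda_i^{(k+1)} &\coloneqq \mathcal{P}_{\Gamma_i}\bigl(\widehat\lambda_i^{(k)} + \rho^{(k)} r_i^{(k+1)}\bigr) \quad (i=1,2), \\
u^{(k+1)} &\coloneqq \|r_1^{(k+1)}\| + \|r_2^{(k+1)}\|, &
\rho^{(k+1)} &\coloneqq
\begin{cases}
\rho^{(k)} & \text{if } u^{(k+1)} \le \tau u^{(k)}, \\
\gamma\rho^{(k)} & \text{otherwise.}
\end{cases}
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Lambda$ be the largest norm of a vector in $\{\widehat\lambda^{(0)}\} \cup (\Gamma_1 \times \Gamma_2)$, and put $\Delta^{(k)} \coloneqq \|\bar s^{(k)} - s^\ast\|$. A point $x \in \dom f$ with residual $r = Ax - b + \bar s^{(k)}$ is feasible for the shift $\bar s^{(k)} - r$. Under Assumptions~\ref{ass:shift}--\ref{ass:closed}, Lemma~\ref{lem:linear}(a) and the Cauchy--Schwarz inequality therefore give
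\begin{equation} \label{eq:basic}
f^\ast - L\Delta^{(k)} - L\|r\| \;\le\; f(x) \;\le\; \cF_k(x) + \Lambda\|r\| - \frac{\rho^{(k)}}{2}\|r\|^2 .
\end{equation}
This estimate yields both the existence of the iterates and the main theorem.

\begin{proposition} \label{pro:welldef}
Let Assumptions~\ref{ass:shift}--\ref{ass:closed} hold. Then Step~2 can be carried out at every iteration.
\end{proposition}
\begin{proof}
By~\eqref{eq:basic}, $\cF_k(x)$ is at least a quadratic polynomial in $\|r\|$ with positive leading coefficient. Since $\dom f \neq \emptyset$, the infimum of $\cF_k$ is finite, and so it is attained to within $\varepsilon^{(k)} > 0$.
\end{proof}

\begin{theorem} \label{thm:main}
Let Assumptions~\ref{ass:shift}--\ref{ass:closed} hold. Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation*}
\lim_{k \to \infty} (b - Ax^{(k)}) = s^\ast, \qquad \lim_{k \to \infty} f(x^{(k)}) = f^\ast ,
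\end{equation*}
and every accumulation point of $\{x^{(k)}\}$ is a hierarchically optimal solution.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:shift} gives $\Delta^{(k)} \to 0$. Consider $k$ so large that $\Delta^{(k)} \le \delta$. Since $\cF_k = f$ on the feasible set of $(\mathrm{P}_{\bar s^{(k)}})$, Step~2 and Lemma~\ref{lem:linear}(b) give $\cF_k(x^{(k+1)}) \le f^\ast + L\Delta^{(k)} + \varepsilon^{(k)}$. Substituting this into~\eqref{eq:basic}, we obtain
\begin{equation} \label{eq:sandwich}
- L\Delta^{(k)} - L\|r^{(k+1)}\| \;\le\; f(x^{(k+1)}) - f^\ast \;\le\; L\Delta^{(k)} + \varepsilon^{(k)} + \Lambda\|r^{(k+1)}\| - \frac{\rho^{(k)}}{2}\|r^{(k+1)}\|^2 .
\end{equation}

We claim that $r^{(k)} \to 0$. If the test $u^{(k+1)} \le \tau u^{(k)}$ fails only finitely often, then $\|r^{(k)}\| \le u^{(k)} \to 0$. Otherwise $\rho^{(k)} \to \infty$. In that case, compare the two ends of~\eqref{eq:sandwich}. Since $t^2 \le \alpha t + \beta$ with $\alpha,\beta \ge 0$ implies $t \le \alpha + \sqrt{\beta}$, we get
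\begin{equation*}
\|r^{(k+1)}\| \le \frac{2(L + \Lambda)}{\rho^{(k)}} + \sqrt{\frac{4L\Delta^{(k)} + 2\varepsilon^{(k)}}{\rho^{(k)}}} \longrightarrow 0 .
\end{equation*}

It follows that $b - Ax^{(k+1)} = \bar s^{(k)} - r^{(k+1)} \to s^\ast$. Dropping the last term of~\eqref{eq:sandwich} shows that $f(x^{(k)}) \to f^\ast$. Any accumulation point $x^\ast$ thus satisfies $b - Ax^\ast = s^\ast$ and, since $f$ is closed, $f(x^\ast) \le f^\ast$. Hence $x^\ast$ solves $(\mathrm{P}_{s^\ast})$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~2]{YYY}, which is stated under Assumptions~1--5 of that paper. Our Assumptions~\ref{ass:shift} and~\ref{ass:closed} are its Assumptions~2 and~4. Our Assumption~\ref{ass:slater} is its Assumption~3 together with $f^\ast > -\infty$. The latter follows from its Assumption~1, which requires a minimizer of~\eqref{Ps} for every $s \in \cS$. Its Assumption~5 requires $\eta^{(k)}$ to tend to infinity monotonically, and we do not use the monotonicity.
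\end{remark}

\section{An example without Slater's condition}
Since the shifts converge without Slater's condition, one may ask whether the main theorem needs it. The following example, which is not part of the proof, shows that the condition cannot be dropped.

Let $K \subset \R^2$ be the closed disk with center $(1,1)$ and radius $1$, and let $D \subset \R^3$ be the convex hull of $K \times \{0\}$ and the point $(0,1,1)$. Put $f(x) = -x_3$ on $D$ and $f(x) = +\infty$ elsewhere, and let $b_i = 0$ and $A_i x = -x_i$ for $i=1,2$. Then $\cS = K$, $s^\ast = (0,1)$, and the only hierarchically optimal solution is $(0,1,1)$. As $D$ is compact, the problem satisfies every hypothesis of~\cite{YYY} except Slater's condition.

The shift $\bar s(\eta)$ lies on the boundary of $K$, because $0 \notin K$. It differs from $s^\ast$, because the objective of~\eqref{Reta} has derivative $-2$ at $\theta = 0$ along the curve $(1 - \cos\theta, 1 - \sin\theta)$. Thus $\bar s(\eta)$ is an extreme point of $K$ other than $s^\ast$, and the only feasible point of $(\mathrm{P}_{\bar s(\eta)})$ is $(\bar s(\eta),0)$.

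Fix all inputs of Algorithm~\ref{alg} except the weights, and suppose that the weight is held at a value $\eta$ from some iteration on. Since $\inf \cF_k \le 0$, $f \ge -1$, and $D$ is bounded, Step~2 keeps $\rho^{(k)}\|r^{(k+1)}\|^2$ bounded. The two cases in the proof of Theorem~\ref{thm:main} then give $r^{(k)} \to 0$, and compactness of $D$ gives $x^{(k)} \to (\bar s(\eta),0)$.

We can therefore define the weights as follows. For $j = 1,2,\dots$ in turn, hold the weight at $j$ until a new iterate lies within $1/j$ of $(\bar s(j),0)$. The resulting sequence $\{\eta^{(k)}\}$ is nondecreasing and tends to infinity. By Remark~\ref{rem:noslater}, the corresponding run has the accumulation point $(0,1,0)$, which is not hierarchically optimal.

\section{Conclusion}
We proved the convergence theorem of Yamakawa, Yamanaka, and Yamashita by direct estimates. The same comparison governs the shifts and the iterates: under Slater's condition, violating a constraint gains at most a linear amount, while the penalty for doing so is quadratic. The proof also gives a rate for the shifts and the convergence of the objective values, even when the iterates have no accumulation point.

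The example shows that, without Slater's condition, an admissible choice of weights can lead to a nonoptimal accumulation point. A question left open here is which rules coupling $\eta^{(k)}$ to $\rho^{(k)}$ prevent this.

\end{document}
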